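# A simpler construction of universally maximum flows with piecewise-constant capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *universally maximum flow* delivers as much as possible from a source to a sink by time $t$, for all $t\le T$ at once. Consider a network with $n$ nodes, $m$ arcs and zero transit times, whose arc and node capacities are piecewise constant with at most $k$ breakpoints in all. Fleischer showed that such a flow can be computed in $O(k^2mn\log(kn^2/m))$ time, using Ogier's structure theory and a generalization of the breakpoint algorithm of Gallo, Grigoriadis, and Tarjan. We give a simpler, self-contained proof of the same bound. We decompose a single static flow into paths, and switch each path off when the stock at its first node runs out. The switching times are found by repeated median search.

## 1 Introduction

Dynamic network flows go back to Ford and Fulkerson [5], who obtained a maximum dynamic flow by repeating the paths of a static flow over time. Wilkinson [18] and Minieka [12] gave algorithms for the stronger problem of maximizing the amount delivered by every time simultaneously. For zero transit times and constant capacities, Hajek and Ogier [9] showed how to drain given supplies to one sink in this optimal manner.

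Ogier [14] allowed arc and node capacities to be piecewise constant, still with zero transit times. He proved that a universally maximum flow exists, and computed one with $O(nk)$ maximum flows in a time-expanded network. Fleischer [4] reduced the time to that of one preflow-push computation in this network by generalizing the parametric algorithm of Gallo, Grigoriadis, and Tarjan [6].

We know of no later proof of Fleischer's theorem. Granot et al. [8] give a general framework for parametric flow updates. Beines et al. [1] find breakpoints more simply than [6], but in $O(n^2m)$ time and with parametric capacities only at the terminals. Chawla and Sheridan [2] allow uniform transit times, and compute the maximum value for a single horizon.

This paper simplifies both halves of the proof in [4].

a) That proof quotes Ogier's dynamic max-flow min-cut theorem and his technical theorem for assembling the solution [4, Theorems 1.1 and 1.4]. The assembly uses a family of flows with different horizons and a further family of static maximum flows. We replace all of this by one static flow and its path decomposition (Theorem 1.3).

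b) The breakpoint recursion of [6] passes flows from one contracted graph to the next, and [4] adapts it to capacities that vary away from the terminals. We search for the median breakpoint on a *fixed* vertex set, and then treat the two halves from scratch. No flow or label is carried from one graph to another, and the time bound is a geometric series.

Several ingredients are borrowed. The nested cuts, and the ordering of vertices by the time at which they change sides, are Ogier's. Rescaling the flow in one layer is Fleischer's idea. Probing where two cut capacities meet is due to Eisner and Severance [3]. Retaining labels between calls and racing a forward against a backward computation come from [6]; see also Gusfield and Martel [10]. Our use of pseudoflows follows Hochbaum [11]. One static object that certifies a whole chain of cuts also appears in the balanced flows of Tarjan et al. [17] and the universal bases of Nakamura [13].

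Apart from textbook facts on static flows, we quote only dynamic trees [15, 16] and the maximum flow bound of Goldberg and Tarjan [7].

### 1.1 The model

The *universally maximum flow problem with piecewise-constant capacities* (UMFP) is given by a connected network $(V,E)$ with $n$ nodes, $m$ arcs, source $s$ and sink $d$. Transit times are zero. As usual, no arc enters $s$ or leaves $d$. The horizon $(0,T]$ consists of $k$ left-open intervals, on each of which all arc capacities $u_e(t)\ge0$ and node capacities $u_j(t)\ge0$ are constant. We rescale each interval to length one, multiplying its arc capacities by its old length. The intervals are then $(i-1,i]$ for $1\le i\le k$.

A *dynamic flow* $x$ consists of measurable rates $0\le x_e(t)\le u_e(t)$. The *stock* $p_j(t)$ is the net amount that enters node $j$ during $(0,t]$. The flow is *feasible* if $0\le p_j(t)\le u_j(t)$ for all $t$ and all $j\ne s,d$. It is *universally maximum* if it maximizes $p_d(\tau)$ among feasible flows for every $\tau\in(0,k]$. Running times count arithmetic operations and comparisons, and logarithms in time bounds are taken to be at least 1.

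The *time-expanded graph* $G$ has vertices $s$, $d$, and an *inner* vertex $j_i$ for each node $j\ne s,d$ and each $1\le i\le k$. *Layer* $i$ consists of the vertices $j_i$ and the following arcs $a$, with capacities $c(a)$:

- a copy of each $e\in E$ on these vertices and $s,d$, with capacity $u_e(i)$;
- if $i<k$, the *holdover arcs* $(j_i,j_{i+1})$, with capacity $\min\{u_j(i),u_j(i+1)\}$.

Thus $G$ has at most $N=kn$ vertices and $M=k(m+n)$ arcs. Let

$$\lambda_i(\tau)=\min\{1,\max\{0,\tau-i+1\}\}.$$

The network $H_\tau$ is $G$ with capacities $c_\tau(a)=\lambda_i(\tau)c(a)$ in layer $i$. A vertex of layer $i$ is *live* at $\tau$ if $\tau>i-1$.

A *cut* is a vertex set $R$ that contains $d$ but not $s$, and $c_\tau(R)$ is the capacity of the arcs entering it. A *pseudoflow* in $H_\tau$ is any $f$ with $0\le f\le c_\tau$. Its net inflow at a vertex $v$ is the *excess* $\mathrm{ex}(v)$, and we call $v$ *positive* or *negative* according to the sign of its excess. Let $\mathrm{res}(R)$ be the residual capacity entering $R$, that is, the unused capacity of the entering arcs plus the flow on the leaving arcs. Summing excesses over $R$ gives

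$$c_\tau(R)=\mathrm{ex}(R)+\mathrm{res}(R).\tag{1}$$

A *rate vector* is a vector $y$ with $0\le y\le c$. Multiplying its entries in each layer $i$ by $\lambda_i(\tau)$ gives a pseudoflow $y^\tau$ in $H_\tau$, and every pseudoflow has this form. For a vertex $v$ of layer $i$, let $h_v$ be the value of $y$ on the holdover arc entering $v$, or $0$ if $i=1$. Let $r_v$ be the net outflow of $y$ from $v$ on the arcs of layer $i$, including the outgoing holdover arc. In $y^\tau$,

$$\mathrm{ex}(v)=\lambda_{i-1}(\tau)h_v-\lambda_i(\tau)r_v.\tag{2}$$

**Lemma 1.1** *Fix a rate vector $y$ and times $\sigma\le\tau$.*

*(a) Passing from $y^\tau$ to $y^\sigma$ creates no new residual arc and no new negative inner vertex.*

*(b) Among the inner vertices live at $\sigma$, passing from $y^\sigma$ to $y^\tau$ creates no new residual arc and no new positive vertex.*

**Proof:** At time $t$, an arc $a$ of layer $i$ has residual capacities $\lambda_i(t)(c(a)-y_a)$ and $\lambda_i(t)y_a$. These vanish for $t\le i-1$ and have constant sign afterwards. By (2), a vertex is not negative before it is live. Once it is live, its excess has the sign of $h_v/\lambda_i(t)-r_v$, which is nonincreasing in $t$. ■

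Let $R_\tau$ be the unique smallest minimum cut of $H_\tau$.

**Lemma 1.2** *Every inner vertex of $R_\tau$ is live at $\tau$. If $\sigma\le\tau$, then $R_\sigma\subseteq R_\tau$.*

**Proof:** A vertex that is not live has no outgoing capacity, so removing it from a cut does not increase the capacity of the cut.

Write a maximum flow of $H_\tau$ as $y^\tau$. It has no negative inner vertex and no residual arc entering $R_\tau$. By Lemma 1.1(a), the same holds for $y^\sigma$. Hence, for $y^\sigma$, replacing $R_\sigma$ by $R_\sigma\cap R_\tau$ increases neither term on the right of (1). Minimality gives $R_\sigma\subseteq R_\tau$. ■

A *schedule* is a rate vector $y$ together with a *deadline* $q(v)\le k$ for each vertex, where $q(s)=k$ and $q(d)=-1$, such that:

**(S1)** Each arc $a=(v,w)$ has $y_a=c(a)$ if $q(v)>q(w)$, and $y_a=0$ if $q(v)<q(w)$.

**(S2)** Each vertex $v$ of layer $i$ has $q(v)\ge i-1$, $\ r_v\ge0$, and $h_v=\lambda_i(q(v))\,r_v$.

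The last equation says that a stock $h_v$, drained at rate $r_v$ from time $i-1$, is used up at time $\min\{q(v),i\}$.

**Theorem 1.3** *Given a schedule, a universally maximum flow can be constructed in $O(kmn)$ time.*

**Proof:** For each $i$, decompose the restriction of $y$ to the arcs of layer $i$ into $O(m)$ weighted paths and cycles, in $O(mn)$ time. Since $r_v\ge0$, each path starts at $s$ or in layer $i$, and ends at $d$ or in layer $i+1$. The paths starting at an inner vertex $v$ have total weight $r_v$. Those ending at an inner vertex $w$ have total weight $h_w$.

Discard the cycles. *During $(i-1,i]$, send flow along each path of layer $i$, at a rate equal to its weight, until the deadline of its first vertex.* If a path ends with a holdover arc, its flow is stored at that node. Call the resulting dynamic flow $x$. It has fewer than $n$ constant pieces per interval, so its rates can be listed in $O(kmn)$ time.

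By (S1), $q$ does not increase along any arc with $y_a>0$. So $q$ is constant on each cycle, and the first vertex of a path has the latest deadline on that path. In particular, a path ending at a vertex $w$ of layer $i+1$ runs for the whole interval, because $q(w)\ge i$.

*Feasibility.* Arc capacities hold because $y\le c$. Let $v=j_i$ and $w=j_{i+1}$, reading $h_w=0$ if $i=k$. Suppose that $p_j(i-1)=h_v$, as is true for $i=1$. Then for $i-1\le t\le i$,

$$p_j(t)=h_v-\lambda_i(\min\{t,q(v)\})\,r_v+\lambda_i(t)\,h_w.\tag{3}$$

By (S2), this is nonnegative and equals $h_w$ at $t=i$. So (3) holds for all $i$ by induction. The right side is convex on $[i-1,i]$, and hence at most $\max\{h_v,h_w\}\le u_j(i)$.

*Optimality.* Fix $\tau\in(0,k]$. Let $\theta=\lceil\tau\rceil$ and $R=\{v:q(v)<\tau\}$, which is a cut. Any feasible dynamic flow $x'$, with stocks $p'$, defines a pseudoflow in $H_\tau$ as follows. The copy of $e$ in layer $i$ carries the amount sent through $e$ during $(i-1,i]\cap(0,\tau]$. The arc $(j_i,j_{i+1})$ carries $p'_j(i)$ if $i<\theta$, and nothing otherwise. Its capacity is respected because $p'_j$ is continuous. The vertex $j_\theta$ has excess $p'_j(\tau)$, and all other inner vertices have excess zero. By (1),

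$$c_\tau(R)=p'_d(\tau)+\sum_{j:\,j_\theta\in R}p'_j(\tau)+\mathrm{res}(R)\ \ge\ p'_d(\tau).$$

It remains to show that equality holds for $x'=x$. We use (S1) and the fact that $p_j(i)$ is the value of $y$ on $(j_i,j_{i+1})$.

- An arc leaving $R$ has $y_a=0$, so it carries nothing.
- A holdover arc $(j_i,j_{i+1})$ entering $R$ has $i\le q(j_{i+1})<\tau$, so it carries $y_a=c(a)$.
- Any other arc entering $R$ has $y_a=c(a)$ and lies on no discarded cycle. Every path through it has deadline at least $\tau$, so it carries $c_\tau(a)$.
- If $v=j_\theta\in R$, then $h_w=0$ in (3), since either $\theta=k$ or $q(v)<\theta\le q(w)$. Thus $p_j(\tau)=0$ by (S2).

Hence $p_d(\tau)=c_\tau(R)$. ■

Arcs entering $s$ or leaving $d$ enter no cut and would not affect the upper bound just proved. So nothing was lost by excluding them.

## 2 A Simpler Algorithm

It remains to compute a schedule. We first review preflow-push in the form that we need. Put

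$$z=\lceil N^2/M\rceil,\qquad L=\log_2(2z),\qquad \omega(v)=\deg(v)+M/N.$$

The weights $\omega(v)$ sum to at most $3M$, and the time bound we seek is $O(NML)$.

### 2.1 Preflow-push with retained labels

Let $A\subseteq B$ be cuts and let $X=B\setminus A$. A rate vector *respects* $A$ and $B$ if it is at capacity on the arcs entering either cut and zero on the arcs leaving either cut. We preserve this property by changing flow only on arcs inside $X$. A pseudoflow is *settled* on $X$ if no residual path inside $X$ leads from a positive vertex to a negative one.

**Lemma 2.1** *Suppose that $A\subseteq R_\tau\subseteq B$, that $y$ respects $A$ and $B$, and that $y^\tau$ is settled on $X$. Then $R_\tau\setminus A$ is the set $Z$ of vertices of $X$ that can reach a negative vertex by a residual path inside $X$. In particular, it contains all negative vertices of $X$ and no positive one.*

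**Proof:** For $A\subseteq R\subseteq B$, equation (1) gives

$$c_\tau(R)=c_\tau(A)+\mathrm{ex}(R\setminus A)+\mathrm{res}(R),\tag{4}$$

and only arcs inside $X$ contribute to $\mathrm{res}(R)$. The choice $R=A\cup Z$ minimizes each of the last two terms. Every minimizer must therefore contain all negative vertices of $X$ and have no entering residual arc, so it contains $Z$. ■

A labeling $\ell:X\to\{0,\dots,|X|\}$ is *valid* if negative vertices have label $0$, and $\ell(v)\le\ell(w)+1$ for each residual arc $(v,w)$ inside $X$. The next lemma is the analysis of Goldberg and Tarjan [7], started from an arbitrary valid labeling as in [4, 6]. It is not new. We include a proof because we need the bound in terms of label increases.

**Lemma 2.2** *Consider a pseudoflow in a network with at most $N$ vertices and $M$ arcs, and a valid labeling of a vertex set $X$. The pseudoflow can be settled on $X$ by changing it inside $X$ and raising labels, keeping them valid. If $\ell(v)$ rises by $\Delta_v$, the time is $O(LK)$, where $K=M+\sum_{v\in X}\omega(v)\Delta_v$.*

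**Proof:** Dynamic trees [15, 16; see 7] maintain a rooted forest with values on its arcs. They support linking, unlinking, finding the root and size of a tree, finding a minimum on the path to the root, and adding a constant along that path. Each operation takes $O(L)$ amortized time if trees have at most $2z$ vertices.

Call $v\in X$ *active* if it is positive and $\ell(v)<|X|$. Call a residual arc $(v,w)$ inside $X$ *admissible* if $\ell(v)=\ell(w)+1$. We keep a forest of admissible arcs, directed toward the roots, with at most $z$ vertices per tree. Initially it has no arcs. While there is an active vertex, choose one, $v$, with the highest label.

- If $v$ is a root with no outgoing admissible arc, unlink its children and add 1 to $\ell(v)$.
- Otherwise, first link $v$ along an admissible arc if it is a root. Send as much of its excess as possible to the root of its tree, and unlink the arcs that become saturated. If the tree containing $v$ still has more than $z$ vertices, undo the link.

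Both operations preserve validity. At termination all positive vertices of $X$ have label $|X|$, so the pseudoflow is settled.

An arc that is not admissible cannot become admissible until its tail is relabeled. Hence each arc list is scanned once per label, and there are $O(K)$ saturations. Relabelings unlink $O(K)$ arcs, so $O(K)$ links are kept. Thus $O(K)$ iterations relabel or change the forest, with $O(K)$ changes in total.

Every other iteration moves all the excess of $v$ to a root $\rho$. There are three cases.

1. *The vertex $v$ is not a root.* Only roots receive excess, so this happens at most once per kept link.
2. *The root $\rho$ does not turn from inactive to active.* Then the number of active vertices drops. This number is initially at most $N$, and rises only in saturating iterations, by one. So this happens $O(K)$ times.
3. *Otherwise,* $v$ and $\rho$ are roots and both change between active and inactive. Since the link was undone, one of them is *large*: its tree has more than $z/2$ vertices. Between consecutive relabelings, the chosen label never rises and flow moves only to lower labels, so each vertex changes status at most twice. Such a period starts with at most $2N/z\le2M/N$ large roots, and each change to the forest creates at most one more. So this happens $O\big(K+(1+\sum_v\Delta_v)M/N\big)=O(K)$ times.

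Finally, the highest active label rises only at a relabeling, and then by one. Buckets therefore find all the chosen vertices in $O(K)$ time. ■

A *forward solver* for $X$ stores a rate vector $y$ respecting $A$ and $B$, and a labeling that is initially zero. A *call* at time $\tau$ applies Lemma 2.2 to $y^\tau$ and records the result in $y$. Entries of $y$ in layers with $\lambda_i(\tau)=0$ are left unchanged. A *backward solver* does the same with all arcs reversed, which exchanges positive and negative vertices. Both solvers leave $y^\tau$ settled on $X$.

**Corollary 2.3** *A forward solver performs $g$ calls at decreasing times in $O\big(L(gM+|X|\,\omega(X))\big)$ time. The same bound holds for a backward solver at increasing times, provided that all vertices of $X$ are live at these times.*

**Proof:** By Lemma 1.1, the labeling left by one call is valid for the next. Each label rises by at most $|X|$ in total. ■

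### 2.2 Solving UMFP by median search

**Theorem 2.4 (Fleischer [4])** *In a network with zero transit times, whose arc and node capacities are piecewise constant with at most $k$ breakpoints, a universally maximum flow exists and can be constructed in $O(k^2mn\log(kn^2/m))$ time.*

**Proof:** By Theorem 1.3, it suffices to find a schedule in $O(NML)$ time. We maintain a finite set $W$ of times $\tau$ for which $R_\tau$ is known. A *gap* is a pair $\alpha<\beta$ of consecutive elements of $W$, and its *block* is $R_\beta\setminus R_\alpha$. The gap is *closed* if $c_\alpha(R_\beta)=c_\alpha(R_\alpha)$, and *open* otherwise. Step 1 initializes $W$, Step 2 closes all gaps, and Step 3 reads off the schedule.

**Step 1: The integer times.** Take $A=\{d\}$, and let $B$ contain every vertex but $s$. Call a forward solver at $k,k-1,\dots,0$. By Lemma 2.1 and Corollary 2.3, this finds the cuts for $W=\{0,\dots,k\}$ in $O(NML)$ time.

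From now on each gap $(\alpha,\beta)$ lies within one unit interval, so cut capacities are affine on $[\alpha,\beta]$. Also, by Lemma 1.2, a vertex of layer $i$ in the block has $\beta>i-1$, and hence

$$\alpha\ge i-1.\tag{5}$$

**Step 2: Closing the gaps.** In an open gap, the affine function $c_\tau(R_\beta)-c_\tau(R_\alpha)$ is positive at $\alpha$. It is negative at $\beta$, because $R_\alpha\subsetneq R_\beta$ and $R_\beta$ is the smallest minimum cut there. To *probe* the gap is to take the zero $\tau\in(\alpha,\beta)$ of this function, compute $R_\tau$, and add $\tau$ to $W$.

We have $R_\tau\ne R_\beta$, since the smaller cut $R_\alpha$ has the same capacity at $\tau$. So either $R_\tau$ splits the block into two nonempty parts, or $R_\tau=R_\alpha$ and both new gaps are closed. Blocks are disjoint and closed gaps are never probed, so each outcome occurs at most $N$ times. Thus there are at most $2N$ probes, in whatever order they are made.

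We group the probes into *rounds*. A round starts from any open gap $(\alpha,\beta)$. It fixes $A=R_\alpha$, $B=R_\beta$ and $X=B\setminus A$, and creates a new forward solver and a new backward solver for $X$. Call $\tau\in[\alpha,\beta]$ *early* if $|R_\tau\setminus A|\le|X|/2$, and *late* otherwise. Then $\alpha$ is early and $\beta$ is late. By Lemma 1.2, exactly one gap within $[\alpha,\beta]$ has an early left end and a late right end. The round probes this *median gap* until it is closed.

The late probes arrive in decreasing order, which suits the forward solver. The early probes arrive in increasing order, which suits the backward solver, since all of $X$ is live at them by (5).

We do not know in advance whether a probe $\tau$ is early or late. So we save both solvers and call both at $\tau$, alternating their elementary steps. When one finishes, Lemma 2.1 gives $R_\tau$. If $\tau$ is late, we let the forward call finish and restore the backward solver. If $\tau$ is early, we do the opposite. The discarded call takes at most one step more than the retained call, and all other work is $O(M)$ per probe. By Corollary 2.3, a round with $g$ probes takes $O\big(L(gM+|X|\,\omega(X))\big)$ time.

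After the round, each open gap within $[\alpha,\beta]$ has two early ends or two late ends. Its block therefore has at most $|X|/2$ vertices. So the sizes of the sets $X$ that contain a given vertex sum to at most $2N$, and

$$\sum_{\text{rounds}}|X|\,\omega(X)=\sum_v\omega(v)\sum_{X\ni v}|X|\le6NM.$$

With at most $2N$ probes, Step 2 takes $O(NML)$ time.

**Step 3: Building the schedule.** By Lemma 1.2, $R_0=\{d\}$. Set $q(d)=-1$, set $q=\alpha$ on the block of each gap $(\alpha,\beta)$, and set $q=k$ outside $R_k$. By (5), $q(v)\ge i-1$ throughout layer $i$. Define $y$ by (S1) on the arcs whose ends have different deadlines. Since $R_\tau=\{v:q(v)<\tau\}$ for $\tau\in W$, the vector $y$ respects all these cuts. The remaining arcs lie outside $R_k$ or inside a single block, and these parts can be treated independently.

Outside $R_k$, copy a maximum flow of $H_k$, computed in $O(NML)$ time [7]. This flow agrees with (S1) on the arcs crossing $R_k$. Hence $r_v=h_v\ge0$ at each inner vertex outside $R_k$, which gives (S2).

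For the block $X$ of a gap $(\alpha,\beta)$, take $A=R_\alpha$ and $B=R_\beta$. Call a new forward solver at $\beta$ and then at $\alpha$. Let $v\in X$ lie in layer $i$.

- After the call at $\beta$, no vertex of $X$ is positive, by Lemma 2.1. Since $\lambda_i(\beta)>0$, equation (2) gives $r_v\ge0$.
- After the call at $\alpha$, no vertex of $X$ is negative, again by Lemma 2.1. Since the gap is closed, (4) with $R=B$ gives $\mathrm{ex}(X)=0$. So every excess in $X$ is zero, and (2) and (5) give $h_v=\lambda_i(\alpha)r_v$.

If $\lambda_i(\alpha)>0$, the last equation shows that $r_v\ge0$. If $\lambda_i(\alpha)=0$, the second call left layer $i$ unchanged, so $r_v\ge0$ still holds. This proves (S2).

There are $O(N)$ gaps and their blocks are disjoint, so by Corollary 2.3 these calls take $O(NML)$ time in all. Finally, $m\ge n-1$ gives $NML=O(k^2mn\log(kn^2/m))$. ■
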